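# Fundamental Limits of Digital and Analog Transmissions for Federated Learning over Slow-Fading Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In wireless federated learning (FL), the cost of digital aggregation grows with the number of devices $K$, while analog aggregation has an error floor under imperfect channel state information (CSI). We ask whether any code avoids both defects. The channel is constant during a round and known to the server, the devices hold estimates with correlation $\rho<1$, and the model dimension is arbitrary. We prove that no code computes an exact sum more than $O(1/(1-\rho^2))$ times faster than decoding every device, for every $K$ and every signal-to-noise ratio (SNR). This determines the computation capacity within a constant factor for each $\rho$, and the factor is optimal up to logarithms. For Gaussian gradients and large $K$, we determine the least distortion of any code exactly. Uncoded transmission attains it, and a bandwidth expansion by a small power of $K$ does not lower it. The proofs rest on an entropy inequality for virtual devices and on a Gaussian approximation of the received signal that holds uniformly in the dimension.

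## I. Introduction

The uplink of an FL system serves one operation: a parameter server (PS) must learn the sum of many high-dimensional updates. Digital schemes quantize the updates and decode them one by one. Analog schemes use over-the-air computation (AirComp) and let the channel add them.

Yao *et al.* [1] compared one scheme of each kind under common latency and power constraints. Their digital scheme deteriorates as devices are added, and their analog scheme retains an error caused by imperfect CSI at every SNR. They attribute the difference to whether communication and computation are designed together. Digital codes can also be designed for computation, however. With perfect CSI, lattice codes deliver an exact sum at nearly the rate of the weakest link [2], and digital AirComp pursues this goal in practice [3], [4]. The comparison therefore leaves open whether the two defects belong to the schemes or to the channel.

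The existing converses do not decide this. The bounds in [5]–[7] concern channels without fading. The limitations found in [8], [9] apply to one lattice construction, and [10] treats generic functions over known deterministic channels. The main tool for imperfect transmitter CSI is the aligned image sets bound [11]. It requires the gains of successive symbols to have a bounded joint density, which excludes a channel that stays constant. Reducing a constant channel to finitely many states can lose the effect of uncertainty altogether [12]. Classical central limit theorems do not apply either, since an FL model has far more parameters than there are devices.

In this paper, we prove converses for all codes in the slow-fading channel of [1]. Theorem 1 shows that separate decoding is order-optimal for exact aggregation, and that joint design scales only if the CSI error variance is about $1/K$ or less. Theorem 2 identifies the error floor that no code of moderate bandwidth can cross. The main idea is that a continuum of possible gains lets us add fictitious devices to the system at a small cost in entropy.

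## II. Federated Learning Model

A PS and $K$ devices minimize $F(\mathbf w)=\frac1K\sum_kF_k(\mathbf w)$ over $\mathbf w\in\mathbb R^d$. We study one round. Device $k$ holds an update $\mathbf g_k$, the updates are independent, and the PS needs $\mathbf s=\sum_k\mathbf g_k$. Logarithms are natural. We consider two tasks.

*Exact aggregation:* Each $\mathbf g_k$ is uniform on a finite abelian group $\mathbb G$, and $\mathbf s$ must be recovered with error probability at most $\epsilon$. A converse for $\mathbb G=\mathbb Z_{2^b}^d$ also applies to integer sums of $b$-bit quantized gradients.

*Approximate aggregation:* Each $\mathbf g_k$ is $\mathcal N(\mathbf 0,I_d)$, and the distortion is
$$D=\frac{\mathbb E\|\hat{\mathbf s}-\mathbf s\|^2}{Kd}.$$
For the losses $F_k(\mathbf w)=\frac12\|\mathbf w-\mathbf w_k^*\|^2$ with independent $\mathbf w_k^*\sim\mathcal N(\mathbf 0,\delta^2I_d/d)$, the expected optimality gap after one round is $\delta^2D/(2K)$.

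## III. Uplink Transmission and Comparison Method

The latency target allows $n$ complex channel uses, and the PS receives
$$\mathbf y=\sum_{k=1}^Kh_k\mathbf x_k+\mathbf z,\qquad h_k=\mu_k+\sigma v_k,\qquad \mu_k=\rho\hat h_k,\qquad\sigma^2=1-\rho^2 .\tag{1}$$
Here $\mathbf z\sim\mathcal{CN}(\mathbf 0,I_n)$, and the estimates $\hat h_k$ and errors $v_k$ are independent $\mathcal{CN}(0,1)$ scalars. Each device has power $P$. We measure the resources per model parameter by
$$M=\frac nd\log(1+KP).$$

### A. Digital Transmission Method

Give each device $n/K$ channel uses with power $KP$ and rate $\log(1+\sqrt{KP})$. Its outage probability is at most $(KP)^{-1/2}$. With optimal Gaussian quantizers, as $d\to\infty$ with $n/d$ fixed, this gives
$$D\le e^{-M/K}+(KP)^{-1/2}.\tag{2}$$

### B. Analog Transmission Method

For $n\ge d$, use regularized channel inversion (cf. [13]):
$$\mathbf x_k=\sqrt{2\sigma^2P}\,\frac{2\mu_k^*}{\sigma^2+2|\mu_k|^2}\,\mathbf g_k,\qquad\hat{\mathbf s}=\frac{\Re\{\mathbf y\}}{\sqrt{2\sigma^2P}}.$$
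The coefficient of $\mathbf g_k$ has squared modulus at most $P$. Given $\hat h_k$, device $k$ contributes the error $\kappa_kd$, where $\kappa_k=\sigma^2/(\sigma^2+2|\mu_k|^2)$. Hence
$$D=\kappa(\rho)+\frac1{4\sigma^2KP},\qquad\kappa(\rho)=\mathbb E\kappa_k=\beta e^\beta\mathrm E_1(\beta),\qquad\beta=\frac{1-\rho^2}{2\rho^2},\tag{3}$$
where $\mathrm E_1$ is the exponential integral and $\kappa(0)=1$.

### C. A Unified Framework for All Codes

In a general code, $\mathbf x_k$ is any function of $\mathbf g_k$, all the estimates $\hat{\mathbf h}$, shared randomness $\omega$, and private randomness, subject to $\mathbb E[\|\mathbf x_k\|^2\mid\hat{\mathbf h},\omega]\le nP$. The decoder is any function of $(\mathbf y,\mathbf h,\hat{\mathbf h},\omega)$. Errors are averaged over the fading.

The *computation capacity* $C_{\rm J}$ is the largest value of $\limsup_n\frac1n\log|\mathbb G|$ for which exact aggregation is possible. The *separation capacity* $C_{\rm S}$ is defined in the same way when all the $\mathbf g_k$ must be decoded. The least distortion of any code is $D^*$.

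## IV. Comparison with Converse Analysis

### A. Preliminaries

Fix $R\ge1$ and condition on $(\hat{\mathbf h},\omega)$. Reveal $(\mathbf x_k,\mathbf g_k)$ to the PS whenever $|\hat h_k|>R$, so that it can remove these devices. The resulting *reduced system* has independent devices and constants $|\mu_k|\le R$. Let $\mathcal E$ be the event that at least half of the devices remain. Then $\Pr(\mathcal E)\ge1-2e^{-R^2}$, and $\Pr(\mathcal E)\to1$ as $K\to\infty$. On $\mathcal E$ we again write $K$ for the number of remaining devices, which affects only constants.

We treat the received signal and the desired sum as a single sum. Define
$$B_k(a)=(a\mathbf x_k,\mathbf g_k),\qquad Z=(\mathbf z,\mathbf z_0),\qquad A=\sum_kB_k(h_k)+Z=(\mathbf y,\mathbf s+\mathbf z_0).$$
In the exact task $\mathbf z_0=0$. In the approximate task, $\mathbf z_0$ is independent Gaussian noise to be chosen. Device $k$ may also carry side information $W_k$, with the triples $(\mathbf x_k,\mathbf g_k,W_k)$ independent of each other and of the channel. A prime denotes an independent copy of a triple.

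Entropy $H$ refers to Lebesgue measure in continuous coordinates and to counting measure on $\mathbb G$. *Entropies of sums such as $A$ are conditioned on all gains and all side information.* For independent $A$ and $B$, put
$$f(B;A)=H(A+B)-H(A)=I(B;A+B)\ge0 .$$

**Lemma 1:** (a) If $A,A',B$ are independent, then $f(B;A+A')\le f(B;A)$.

(b) Let $A_1,\dots,A_q$ and the tuple $(B_1,\dots,B_q)$ be independent. The $B_j$ may depend on each other arbitrarily. Then $f(\sum_jB_j;\sum_jA_j)\le\sum_jf(B_j;A_j)$.

*Proof:* Part (a) is data processing. In (b), data processing bounds the left side by $I((B_j)_j;(A_j+B_j)_j)$. For parallel channels with independent noises, this is at most $\sum_jI(B_j;A_j+B_j)$. ∎

Part (a) is the Kaimanovich–Vershik inequality [14], and (b) follows the pattern of Zamir's proof of the Fisher information inequality [15]. We use them to bound the cost of a *virtual device*, which has a prescribed gain and is counted $q$ times in the sum.

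**Lemma 2:** In a reduced system, let $a_1,\dots,a_K$ be constants. Suppose that $a_k=\sum_{j=1}^qa_{kj}$ for random variables $a_{kj}$ whose densities are at most $\Gamma$ times the density of $h_k$. Then
$$\frac1K\sum_kf\big((a_k\mathbf x_k',q\mathbf g_k');A\big)\le\frac{\Gamma q^2}K\Lambda,\qquad\Lambda=\max_{|\mathcal T|=\lceil K/q\rceil}f\Big(\sum_{l\in\mathcal T}B_l(h_l);\frac Z{\sqrt q}\Big).\tag{4}$$

*Proof:* Let $\phi_i$ be the average of $f\big(B_k(h_k);Z/\sqrt q+\sum_{l\in\mathcal T}B_l(h_l)\big)$ over all $k$ and all sets $\mathcal T\not\ni k$ of size $i$. By Lemma 1(a), $\phi_i$ is nonincreasing. Adding $t=\lceil K/q\rceil$ devices in random order gives $\sum_{i<t}\phi_i\le\Lambda$. Hence $\phi_{t-1}\le q\Lambda/K$.

Fix $k$. Since $q(t-1)\le K-1$, we can draw uniformly $q$ disjoint sets $\mathcal T_j\not\ni k$ of size $t-1$. Split $Z$ into $q$ independent copies $Z_j$ of $Z/\sqrt q$, and let $A_j=Z_j+\sum_{l\in\mathcal T_j}B_l(h_l)$. Then $A$ is $\sum_jA_j$ plus an independent term, and $(a_k\mathbf x_k',q\mathbf g_k')=\sum_jB_k'(a_{kj})$. Lemma 1 gives
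$$f\big((a_k\mathbf x_k',q\mathbf g_k');A\big)\le\sum_{j=1}^qf\big(B_k'(a_{kj});A_j\big).$$
Since $k\notin\mathcal T_j$, each term is unchanged if the copy is replaced by device $k$ itself. Each term is nonnegative for every value of the gain, so replacing $a_{kj}$ by $h_k$ costs at most a factor $\Gamma$. Averaging gives the bound $\Gamma q\phi_{t-1}$. ∎

Below, $u$ is uniform on the unit disc. If $|a_k|\le1$, the choice $a_{kj}=a_k/2\pm u$ shows that (4) holds with
$$q=2,\qquad\Gamma=e^{(R+2)^2/\sigma^2}.\tag{5}$$

### B. Fundamental Limits and Detailed Comparison

**Theorem 1 (Exact aggregation):** Let $0<\epsilon<1/2$ and
$$\Psi=\min\Big\{\log\Big(1+\frac PK\Big),\ \frac1K\log(1+KP)\Big\}.$$
There is a constant $c$, depending only on $\epsilon$, such that for all $K\ge1$, $P>0$ and $0\le\rho<1$,
$$\frac\Psi c\le C_{\rm S}\le C_{\rm J}\le\frac{c\,\Psi}{1-\rho^2}.\tag{6}$$
The converse holds at every blocklength in the form $\log|\mathbb G|\le c(1+n\Psi/\sigma^2)$. In addition,
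$$C_{\rm J}\ge\log\frac1{cK\,\big(1/P+\sigma^2\log(2K)\big)}.\tag{7}$$

*Proof:* See Appendix A. ∎

**Corollary 1:** For a constant $c$ depending only on $\epsilon$, the largest gain of joint design satisfies
$$\frac1{c\,\sigma^2\log^2(2/\sigma)}\le\sup_{K,P}\frac{C_{\rm J}}{C_{\rm S}}\le\frac c{\sigma^2}.$$

*Proof:* The upper bound follows from (6). For the lower bound we may assume that $\sigma$ is small. Let $K$ be a small multiple of $1/(\sigma^2\log(2/\sigma))$ and $P$ a large multiple of $K$. Then (7) gives $C_{\rm J}\ge1$, while Fano's inequality gives $C_{\rm S}\le2\log(1+KP)/K$. ∎

**Theorem 2 (Approximate aggregation):** Fix $0\le\rho<1$.

(a) Let $K\to\infty$, and let $n\ge d\ge1$ and $P\ge1$ depend on $K$ in any way such that $M\le K^{1/140}$. Then $D^*\to\kappa(\rho)$.

(b) There is a constant $c$, depending only on $\rho$, such that for all $K,n,d,P$,
$$D^*\ge\frac{e^{-c(1+M)/K}}{c\,(1+M)}.\tag{8}$$

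*Proof:* See Appendix B for (b), and Appendices C and D for (a). ∎

Table I summarizes the results for fixed $\rho<1$.

**Table I: Limits for all codes**

| Task and regime | Limit | Matching scheme |
|---|---|---|
| Exact sum, all $K$ and $P$ | $C_{\rm J}=\Theta(\Psi)$ | Separate decoding |
| Gaussian sum, $M\le K^{1/140}$, $K\to\infty$ | $D^*\to\kappa(\rho)$ | Uncoded analog |
| Gaussian sum, $n\le Kd$, large $d$, high SNR | $D^*=P^{-\Theta(n/(Kd))}$ | Orthogonal digital |

*1) Impact of Transmit Power:* With perfect CSI, the lattice scheme behind (7) has pre-log one. For any fixed $\rho<1$, the pre-log of $C_{\rm J}$ is $\Theta(1/K)$. Likewise, (2) and (8) show that orthogonal access attains the best distortion exponent within a constant factor.

*2) Impact of Device Number:* For large $bd$, exact aggregation of $b$-bit gradients needs $\Omega\big(\sigma^2Kbd/\log(1+KP)\big)$ channel uses. The poor scaling of digital transmission reported in [1] is therefore shared by every code. The proof works for any fixed bounded estimates, so deep fades are not its cause.

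*3) Impact of Imperfect CSI:* Let $P=K^\gamma$ with $\gamma>1$. A computation rate bounded away from zero is possible if $\sigma^2=o(1/(K\log K))$, and impossible if $\sigma^2K/\log K\to\infty$. Thus imperfect CSI, which does not affect the orthogonal scheme, is what prevents digital transmission from scaling. For approximate aggregation it imposes the floor $\kappa(\rho)$, for example $\kappa(0.9)\approx0.22$ and $\kappa(0.99)\approx0.041$.

*Remark 1:* Theorem 2(a) is asymptotic, and the exponent $1/140$ is not optimized. We expect the floor to persist whenever $M=o(K)$, but beyond $K^{1/140}$ we prove only (8). All the results concern one round and a single-antenna PS. They do not cover retransmission after the devices have learned the true gains.

## V. Conclusion

We have bounded the performance of all aggregation codes over a slow-fading channel with imperfect CSI. For exact sums, the largest gain of joint design over separate decoding is $1/(1-\rho^2)$ up to logarithms. For Gaussian sums with many devices and moderate bandwidth, uncoded transmission is asymptotically optimal in every model dimension.

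## Appendix A: Proof of Theorem 1

*Elementary bounds.* The sum $\mathbf s$ is independent of the data of any $K-1$ devices. Hence, given the gains, $I(\mathbf s;\mathbf y)\le n\log(1+P\min_k|h_k|^2)$. Also $I(\mathbf s;\mathbf y)\le n\log(1+P\|\mathbf h\|^2)$. Since $\mathbb E\min_k|h_k|^2=1/K$, the inequalities of Fano and Jensen give
$$(1-\epsilon)\log|\mathbb G|\le n\log(1+P/K)+\log2\le n\log(1+KP)+\log2.\tag{9}$$
It remains to prove the converse with $\log(1+KP)/K$ in place of $\Psi$.

*Main converse.* Fix $\epsilon'\in(\epsilon,1/2)$ and choose $R=R(\epsilon)$ so that $\epsilon/(1-2e^{-R^2})\le\epsilon'$. Some reduced system in $\mathcal E$ then has error probability at most $\epsilon'$. Let $q=\lceil R/\sigma\rceil+1$ and $\eta=2e^4(q+1)^2/K$. If $\eta>(1-2\epsilon')/2$, then $K\sigma^2\le c$ and (9) suffices. So assume $\eta\le(1-2\epsilon')/2$, which implies $K\ge q+1$.

Set $a_k=(q+1)\mu_k$. For both $p=q$ and $p=q+1$,
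$$a_k=\sum_{j=1}^p\Big(\frac{a_k}p+\sigma u\,e^{2\pi\mathrm ij/p}\Big).$$
Each term is uniform on a disc of radius $\sigma$ lying within distance $2\sigma$ of $\mu_k$. Lemma 2 therefore applies to both values of $p$, with $\Gamma=e^4$ and
$$\Lambda\le\Lambda_0=n\log\big(1+2(R^2+1)KP\big)+\log|\mathbb G|.$$
Consequently, for some $k$, the quantities $f_p=f((a_k\mathbf x_k',p\mathbf g_k');A)$ satisfy $f_q+f_{q+1}\le\eta\Lambda_0$.

The two virtual devices produce the same output $\mathbf y^+=\mathbf y+a_k\mathbf x_k'$. By the chain rule,
$$f_p=I(\mathbf x_k';\mathbf y^+)+H(\mathbf s+p\mathbf g_k'\mid\mathbf y^+)-H(\mathbf s\mid\mathbf y).$$
The difference of $\mathbf s+(q+1)\mathbf g_k'$ and $\mathbf s+q\mathbf g_k'$ is $\mathbf g_k'$. Therefore
$$\log|\mathbb G|=I(\mathbf g_k';\mathbf y^+)+H(\mathbf g_k'\mid\mathbf y^+)\le f_q+f_{q+1}+2H(\mathbf s\mid\mathbf y).$$
Fano's inequality now yields
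$$(1-2\epsilon'-\eta)\log|\mathbb G|\le\eta\,n\log\big(1+2(R^2+1)KP\big)+2\log2 .$$
Since $\eta\le c/(\sigma^2K)$, the converse follows.

*Separate decoding.* Let $\xi_1\le\dots\le\xi_K$ be the ordered values of $|h_k|^2$. Gaussian codebooks of a common rate are decodable whenever that rate is below $\min_j\frac1j\log(1+P\sum_{i\le j}\xi_i)$. By Daniels' identity [16], the order statistics of $K$ independent uniform variables exceed $\alpha i/K$ for all $i$ with probability $1-\alpha$. Since $1-e^{-\xi}\le\xi$, we have $\sum_{i\le j}\xi_i\ge\epsilon j^2/(4K)$ for all $j$ with probability at least $1-\epsilon/2$.

The function $\log(1+ax^2)/x$ first increases and then decreases in $x$, so its minimum on $[1,K]$ is at an endpoint. Hence $C_{\rm S}\ge\epsilon\Psi/4$.

*Lattice coding.* By [2], nested lattice codes of power $P$, chosen independently of the gains $\tilde{\mathbf h}$, allow a finite-field sum to be decoded at any rate below $-\log(|\alpha|^2/P+\|\alpha\tilde{\mathbf h}-\mathbf 1\|^2)$, for any $\alpha\in\mathbb C$.

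Let $\gamma=\epsilon/(3K)$. Device $k$ multiplies its codeword by $\sqrt\gamma/\hat h_k$ if $|\hat h_k|^2\ge\gamma$ and is silent otherwise. We may assume $\rho^2\ge1/2$, since otherwise (7) is trivial for large $c$. All devices transmit with probability at least $1-\epsilon/3$, and then $\alpha=1/(\rho\sqrt\gamma)$ gives the rate
$$\log\frac{\rho^2}{1/(\gamma P)+\sigma^2\sum_k|v_k|^2/|\hat h_k|^2}.$$
The sum over transmitting devices has mean $K\mathrm E_1(\gamma)\le K\log(1+1/\gamma)$. Markov's inequality at level $\epsilon/3$ gives (7). ∎

## Appendix B: Proof of Theorem 2(b)

Take a reduced system in $\mathcal E$ with $R=2$. Let $\Delta d$ be its minimum mean squared error (MMSE), which is positive because $I(\mathbf s;\mathbf y)$ is finite. Choose $\mathbf z_0\sim\mathcal N(\mathbf 0,\Delta I_d)$.

Removing devices and halving the noise cannot increase the MMSE. The Gaussian maximum entropy bound therefore gives $\Lambda\le n\log(1+10KP)+\frac d2\log3$ for $q=2$.

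From $A+(\mathbf 0,2\mathbf g_k')$, the PS can form $2\mathbf g_k'$ plus an independent error of power $2\Delta$ per coordinate. Gaussian noise is the worst additive noise for a Gaussian input, so (4) and (5) with $a_k=0$ give
$$\frac d2\log\Big(1+\frac2\Delta\Big)\le\frac1K\sum_kf\big((\mathbf 0,2\mathbf g_k');A\big)\le\frac d2\,x,\qquad x=\frac{c(1+M)}K.$$
Thus $\Delta\ge2/(e^x-1)\ge2e^{-x}/x$. Averaging over $\mathcal E$ proves (8). ∎

## Appendix C: Gaussian Approximation in Any Dimension

In this appendix, entropies carry no implicit conditioning and $c$ is an absolute constant. We write $\mathcal W$ for the quadratic Wasserstein distance, and a superscript $\mathrm G$ for the Gaussian law with the same mean and covariance. The vector $Z$ is standard Gaussian in $\mathbb R^N$. We use the entropy power inequality and three other standard facts.

- The derivative of $I(X;\sqrt sX+Z)$ in $s$ is half the MMSE [17].
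- For any law $\nu$, $\|\text{mean}(\nu)\|^2\le\mathcal W^2(\nu,Z)\le2\,\mathrm{KL}(\nu\|Z)$ [18].
- For $X,X'$ independent of $Z$ with finite second moments,
$$|H(X+Z)-H(X'+Z)|\le\sqrt N\,\mathcal W(X+Z,X'+Z).\tag{10}$$

The last fact is the HWI inequality [19] for Lebesgue measure, since both Fisher informations are at most $N$. Bounds of this kind were introduced to network converses in [20].

Call a vector $X$ with nonsingular covariance *$\lambda$-regular* if every $V$ jointly distributed with it satisfies
$$\log\det\operatorname{Cov}(X)-\mathbb E\log\det\operatorname{Cov}(X\mid V)\le\lambda I(X;V).\tag{11}$$
This property is affine invariant, and Gaussian vectors have it with $\lambda=2$. The next lemma makes any code regular by revealing little information. It is in the spirit of the measure decompositions in [21], [22] and the penalized minimization in [23].

**Lemma 3:** Let $\mathbf b_1,\dots,\mathbf b_K\in\mathbb R^N$ be independent, with $\mathbb E\|\mathbf b_k\|^2\le Ne^{\ell}$ and $H(\mathbf b_k)\ge-N\ell$ for some $\ell\ge1$. Let $\lambda\ge8$. There are $W_k$, with the pairs $(\mathbf b_k,W_k)$ independent, such that $\Sigma_k=\operatorname{Cov}(\mathbf b_k\mid W_k)$ and $\bar\Sigma=\frac1K\sum_k\mathbb E\Sigma_k$ satisfy:

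1. $\bar I=\frac1K\sum_kI(\mathbf b_k;W_k)\le cN\ell/\lambda$.
2. Almost surely, the law of $\mathbf b_k$ given $W_k$ is $\lambda$-regular.
3. Almost surely, $\Sigma_k\preceq\frac\lambda2\bar\Sigma$.

*Proof:* Over all side information with $\bar I<\infty$, minimize
$$\Phi=\lambda\bar I+\frac1K\sum_k\mathbb E\log\det\Sigma_k+\log\det\bar\Sigma .$$
The maximum entropy bound shows that the second term is at least $-2\bar I-cN\ell$. By concavity, so is the third. Hence $\Phi\ge(\lambda-4)\bar I-cN\ell$. Constant side information gives $\Phi\le cN\ell$, so a minimizer satisfies property 1.

To see that a minimizer exists, identify $W_k$ with the distribution $\pi_k$ of the posterior law $\nu$ on Wasserstein space. Its barycenter is the law $\nu_k$ of $\mathbf b_k$. Some superquadratic function is $\nu_k$-integrable, so these $\pi_k$ form a compact set on which $\bar\Sigma$ is continuous. Up to a constant,
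$$\Phi=\frac1K\sum_k\int\big[(\lambda-2)\,\mathrm{KL}(\nu\|\nu_k)+2\,\mathrm{KL}(\nu\|\nu^{\rm G})\big]\,d\pi_k(\nu)+\log\det\bar\Sigma .$$
The integrands are nonnegative and lower semicontinuous, and $\log\det\bar\Sigma$ is bounded below along a minimizing sequence. The minimum is therefore attained.

At a minimizer, for almost every value of $W_k$, the conditional vector $X$ satisfies, for all $V$,
$$\log\det\Sigma_k-\mathbb E\log\det\operatorname{Cov}(X\mid V)+\operatorname{tr}\big[\bar\Sigma^{-1}\operatorname{Cov}(\mathbb E[X\mid V])\big]\le\lambda I(X;V).\tag{12}$$
Otherwise, we could select a violating $V$ measurably on a set of positive probability and append it to $W_k$. This would decrease $\Phi$, because $\log\det$ lies below its tangent at $\bar\Sigma$.

The trace term and the difference of log-determinants in (12) are both nonnegative. Dropping the trace gives property 2. For property 3, take a unit vector $\mathbf e$, let $\xi=\mathbf e^T\bar\Sigma^{-1/2}X$ have variance $r$, and let $V=\sqrt t\,\xi+\mathcal N(0,1)$. Linear estimation shows that the trace is at least $tr^2/(1+tr)$, while $I(X;V)\le tr/2$. Letting $t\to0$ gives $r\le\lambda/2$. ∎

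Dimension-free central limit theorems are known under a Poincaré inequality [24], which the signal of an arbitrary code need not satisfy. Regularity turns out to be enough. What matters in the next lemma is that the exponent of $s$ exceeds one.

**Lemma 4:** Let $X\in\mathbb R^N$ be $\lambda$-regular with $\lambda\ge1$, and let $T$ be an $N\times N$ matrix with $\operatorname{Cov}(TX)\preceq sI$. Then
$$\mathcal W(TX+Z,\,TX^{\rm G}+Z)\le c\lambda s^{9/8}\sqrt N .$$

*Proof:* We may assume that $X$ has mean zero and identity covariance, so that $\|T\|^2\le s$. Then $TX+Z$ is obtained from $Y=\sqrt sX+Z$ by applying the contraction $T/\sqrt s$ and adding independent Gaussian noise. It suffices to treat $Y$.

Since $-\log\det\Sigma\ge N-\operatorname{tr}\Sigma$, (11) implies
$$\mathbb E\|\mathbb E[X\mid V]\|^2\le\lambda I(X;V).\tag{13}$$
Let $U=\mathbb E[X\mid Y]/\sqrt s$. We claim that
$$\mathbb E\|U\|^2\le N(1+7\lambda^2s^{1/4}).\tag{14}$$
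As $I(X;Y)\le sN/2$, (13) gives $\mathbb E\|U\|^2\le\lambda N/2$. In proving (14), we may thus assume $s\le\lambda^{-4}$.

Observe $U$ through $V_t=tU+\mathsf B_t$, where $\mathsf B$ is an independent Brownian motion, and let $Nm(t)$ be the MMSE of $U$ given $V_t$. We bound the two terms of
$$\mathbb E\|U\|^2=Nm(t)+\mathbb E\|\mathbb E[U\mid V_t]\|^2.\tag{15}$$

*Step 1: The first term.* We have $U=\nabla\varphi(Y)$ for the strictly convex function $\varphi(y)=\frac1s\log\mathbb E\,e^{\sqrt s\langle y,X\rangle-s\|X\|^2/2}$, whose Hessian is $\operatorname{Cov}(X\mid Y=y)$. A change of variables and (11) give
$$H(U)=H(Y)+\mathbb E\log\det\operatorname{Cov}(X\mid Y)\ge H(Z)-\lambda sN/2 .$$
By the entropy power inequality, $\int_0^tm=\frac2NI(U;V_t)\ge e^{-\lambda s}\log(1+t)$. Integrating this against $(1+t)^{-2}$ yields
$$\int_0^\infty\frac{m(t)}{1+t}\,dt\ge e^{-\lambda s}.\tag{16}$$

Next, let $G$ be any standard Gaussian vector on the same probability space. Jensen's inequality gives $\mathbb E\varphi(G)\le\mathbb E\varphi(Y)$, and convexity gives $\varphi(G)\ge\varphi(Y)+\langle U,G-Y\rangle$. Hence $\mathbb E\langle U,G\rangle\le\mathbb E\langle U,Y\rangle=N$.

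Take $G=\int w(t)\,(dV_t-\mathbb E[U\mid V_t]\,dt)$, where $w$ is deterministic with compact support and $\int w^2=1$. The innovation process is a Brownian motion, so $G$ is standard Gaussian, and $\mathbb E\langle U,G\rangle=N\int wm$. It follows that $\int_0^\infty m^2\le1$. Couplings of this type appear in the stability theory of Gaussian inequalities [25]. Together with (16), we obtain
$$\int_0^\infty\Big(m(t)-\frac1{1+t}\Big)^2dt\le2-2e^{-\lambda s}\le2\lambda s .$$
Since $m$ is nonincreasing,
$$m(t)\le1+\sqrt{2\lambda s/t}.\tag{17}$$

*Step 2: The second term.* Put $t=\sqrt s$, $V=V_t$ and $\alpha=\lambda s^{1/4}\le1$. Then $I(Y;V)\le\lambda tN/4$. For random variables $V'$ that include $V$, define
$$\mathcal J(V')=\mathbb E\|\mathbb E[Y\mid V']\|^2-2(1+\alpha)I(Y;V').$$
Since $\mathrm{KL}(Y\|Z)\le sN/2$, we have $\mathbb E\|\mathbb E[Y\mid V']\|^2\le2I(Y;V')+sN$. Thus $\mathcal J(V')\le sN-2\alpha I(Y;V')$.

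Choose $V'$ within $\alpha sN$ of the supremum of $\mathcal J$, with $\mathcal J(V')\ge\mathcal J(V)\ge-\lambda tN$. Since $\mathcal J$ depends only on the law of $(Y,V')$, we may arrange that $X-Y-V'$ is a Markov chain. The preceding bounds give $I(Y;V')\le\lambda tN/\alpha$, and hence
$$\mathbb E\|\mathbb E[Y\mid V']\|^2\le3\alpha N/\lambda .$$

Let $I_1=I(X;V')$ and $I_2=I(X;Y\mid V')$, so that $I_1+I_2\le sN/2$. Comparing $V'$ with the competitor $(V',X)$ shows that $E=\mathbb E[Y\mid V',X]-\mathbb E[Y\mid V']$ satisfies
$$\mathbb E\|E\|^2\le2(1+\alpha)I_2+\alpha sN\le2I_2+2\alpha sN .$$
By (13) and the Cauchy–Schwarz inequality,
$$\sqrt sN=\mathbb E\langle X,Y\rangle=\mathbb E\langle X,E\rangle+\mathbb E\big\langle\mathbb E[X\mid V'],\mathbb E[Y\mid V']\big\rangle\le\sqrt{N(2I_2+2\alpha sN)}+\sqrt{3\alpha NI_1}.$$
A second application of Cauchy–Schwarz gives
$$sN\le(1+3\alpha)(2I_2+2\alpha sN+I_1)\le(1+3\alpha)\big((1+2\alpha)sN-I_1\big),$$
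so $I(X;V)\le I_1\le5\alpha sN$. Since $\mathbb E[U\mid V]=\mathbb E[X\mid V]/\sqrt s$, (13) bounds the second term of (15) by $5\lambda^2s^{1/4}N$. With (17), this proves (14).

*Step 3: Conclusion.* By (14), the MMSE of $X$ at SNR $r$ is at least $N(1-r-7\lambda^2r^{5/4})$. For $s\le1$, therefore,
$$\mathrm{KL}(Y\|Y^{\rm G})=\frac N2\log(1+s)-I(X;Y)\le\frac N2\int_0^s(r^2+7\lambda^2r^{5/4})\,dr\le cN\lambda^2s^{9/4}.$$
The bound $\mathcal W^2(Y,Y^{\rm G})\le2(1+s)\,\mathrm{KL}(Y\|Y^{\rm G})$ finishes this case. For $s>1$, the independent coupling gives $\mathcal W\le\sqrt{2sN}$. ∎

## Appendix D: Proof of Theorem 2(a)

Achievability is (3). For the converse, fix $R$ and a reduced system in $\mathcal E$ with $K$ large. Constants $c$ depend only on $R$ and $\rho$. Identify $\mathbb C^n$ with $\mathbb R^{2n}$, let $J$ denote multiplication by $\mathrm i$, and put
$$N=2n+d,\quad\ell=1+\log(KP),\quad\theta=K^{1/140},\quad\lambda=\theta^2,\quad L=\lceil K/\theta^8\rceil .$$
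The hypotheses give $\ell\le c\theta$ and $N\ell\le c\theta d$.

*Step 1: Side information.* Replace $\mathbf x_k$ by $\sqrt2\,\mathbf x_k+\mathbf z_k/K$, with private $\mathbf z_k\sim\mathcal{CN}(\mathbf 0,I_n)$. If $\|\mathbf h\|\le K$, the old output can be simulated from the new one. The opposite event has probability at most $c/K$, and the MMSE never exceeds $Kd$. So the replacement increases the MMSE by at most $cd$.

Now $\mathbf b_k=(\mathbf x_k,\mathbf g_k)$ satisfies the hypotheses of Lemma 3. Reveal the resulting $W_k$ to the PS. Let $\bar\Sigma^x$ be the $\mathbf x$-block of $\bar\Sigma$, and let $\Omega=\bar\Sigma^x+J\bar\Sigma^xJ^T$. Since $\bar\Sigma\preceq2\operatorname{diag}(\bar\Sigma^x,I_d)$, property 3 gives
$$\operatorname{Cov}(B_k(a)\mid W_k)\preceq\lambda\operatorname{diag}(|a|^2\Omega,I_d).\tag{18}$$

*Step 2: Added Gaussian noise costs little entropy.* Take $\mathbf z_0\sim\mathcal N(\mathbf 0,KI_d)$. Let $A_\tau$ be $A$ with independent $\mathcal N(\mathbf 0,\tau\Omega)$ noise added to $\mathbf y$. Its total noise covariance is $Q_\tau=\operatorname{diag}(\frac12I+\tau\Omega,KI_d)$. We claim that for $\tau\le L$,
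$$H(A_{2\tau})-H(A_\tau)\le cN\Big(\frac{\ell L}K+\sqrt{\frac LK}+\frac{\lambda^{17/8}}{L^{1/8}}\Big).\tag{19}$$

Add to $A_\tau$ a total of $2L$ independent virtual devices $(a\mathbf x_k',2\mathbf g_k')$. Each has a uniformly random index $k$, on which we also condition. Half have $a=\sqrt{\tau/L}$ and half have $a=\mathrm i\sqrt{\tau/L}$. Here $\Lambda\le cN\ell$, so Lemma 1(a), (4) and (5) show that the entropy grows by at most $cN\ell L/K$.

Subtract the conditional means of the virtual devices, which does not change the entropy. We now transform the result into $A_{2\tau}$ in three moves, measuring distances after multiplication by $Q_\tau^{-1/2}$.

- Delete the centered terms $2\mathbf g_k'$. The expected distance is at most $\sqrt{8Ld/K}$.
- Replace the terms $a\mathbf x_k'$, one at a time, by Gaussian vectors with the same conditional covariances. By (18), Lemma 4 applies with $s=\lambda/L$. The total distance is at most $c\lambda^{17/8}L^{-1/8}\sqrt N$.
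- Replace the sum of these covariances by its mean $\tau\Omega$. After normalization, the $2L$ summands are independent and have Frobenius norm at most $\lambda\sqrt N/L$. Centered Gaussian laws with covariances $S,S'\succeq I$ are within distance $\|S^{1/2}-S'^{1/2}\|_F\le\|S-S'\|_F$. The expected distance is thus at most $\lambda\sqrt{2N/L}$.

Applying (10) conditionally to each move proves (19).

For $\tau_0=1/(KP)$, Lemma 1(a) gives $H(A_{\tau_0})-H(A)\le\tau_0\operatorname{tr}\Omega\le cN/K$. At most $c\ell$ doublings lead from $\tau_0$ to a value $\tau\ge L$.

*Step 3: The optimal decoder is nearly linear.* At this $\tau$, replace the real devices by Gaussian vectors one at a time. By (18), Lemma 4 applies with $s=\lambda(1+|h_k|^2)/L$. By (10), the entropy changes by at most $cN\lambda^{17/8}KL^{-9/8}$. Since $H(A^{\rm G})\le H(A_\tau^{\rm G})$, Step 2 yields
$$\mathbb E\,\mathrm{KL}(A\|A^{\rm G})=H(A^{\rm G})-H(A)\le cN\ell\Big(\frac{\ell L}K+\sqrt{\frac LK}+\frac{\lambda^{17/8}K}{L^{9/8}}\Big)\le\frac{cd}{\theta^3}.\tag{20}$$
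Here all laws are conditioned on the gains and side information, and the three terms in parentheses are $O(\theta^{-7})$, $O(\theta^{-4})$ and $O(\theta^{-17/4})$.

Let $\hat{\mathbf s}_{\rm lin}$ be the best estimate of $\mathbf s$ that is affine in $\mathbf y$, with coefficients depending on the gains and side information. Under $A^{\rm G}$, the law of $\mathbf s+\mathbf z_0$ given $\mathbf y$ is Gaussian with mean $\hat{\mathbf s}_{\rm lin}$ and covariance at most $\lambda KI_d$. The chain rule for divergence and the transport inequality show that the MMSE estimate $\hat{\mathbf s}$ satisfies
$$\mathbb E\|\mathbf s-\hat{\mathbf s}_{\rm lin}\|^2-\mathbb E\|\mathbf s-\hat{\mathbf s}\|^2=\mathbb E\|\hat{\mathbf s}-\hat{\mathbf s}_{\rm lin}\|^2\le2\lambda K\cdot\frac{cd}{\theta^3}\le\frac{cKd}\theta.\tag{21}$$

*Step 4: The linear error.* This error depends only on covariances, so we may take $\mathbf b_k\sim\mathcal N(\mathbf 0,\Sigma_k)$. Let $\mathbf y_k=\mathbf z+\sum_{l\le k}h_l\mathbf x_l$. Let $T_k\mathbf y_{k-1}$ be the regression of $\sum_{l<k}\mathbf g_l$ on $\mathbf y_{k-1}$, and let $\Xi_k=\operatorname{Cov}(\mathbf y_{k-1})$. Neither $T_k$ nor $\Xi_k$ depends on $h_k$. The regression residual is independent of $(\mathbf y_{k-1},\mathbf b_k)$, so induction gives
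$$\mathbb E\|\mathbf s-\hat{\mathbf s}_{\rm lin}\|^2=\sum_k\mathbb E\operatorname{mmse}(\mathbf g_k-T_kh_k\mathbf x_k\mid\mathbf y_k).\tag{22}$$

Let $\iota_k(a)$ be the information about $\mathbf x_k$ in the observation $a\mathbf x_k+\mathcal N(\mathbf 0,\Xi_k)$. Telescoping gives $\sum_k\mathbb E\iota_k(h_k)=H(\mathbf y_K)-H(\mathbf z)\le cN\ell$.

Two such observations with independent noises and gains $a$ and $\mathrm ia$ have total precision matrix $|a|^2(\Xi_k^{-1}+J^T\Xi_k^{-1}J)$, which depends only on $|a|$. Let $O_k$ be this pair for $a=2R$. It has two properties.

- If $|v_k|\le R$, then $|h_k|\le2R$, and $\mathbf y_k$ is a degraded version of $O_k$.
- If $|a|\ge2R$, then $I(\mathbf x_k;O_k)\le\iota_k(a)+\iota_k(\mathrm ia)$. The density of $h_k$ is bounded below on $2R\le|a|\le3R$, so averaging over this annulus gives $\sum_k\mathbb EI(\mathbf x_k;O_k)\le cN\ell$.

Let $(\tilde{\mathbf x},\tilde{\mathbf g})$ be the residual of $\mathbf b_k$ given $O_k$. With $T_k$, $\Xi_k$ and $\Sigma_k$ fixed, put $\xi^2=\mathbb E\|\tilde{\mathbf g}\|^2$ and $\zeta^2=\mathbb E\|T_k\tilde{\mathbf x}\|^2+\mathbb E\|T_kJ\tilde{\mathbf x}\|^2$. Let $p_R=\mathbb E[|v_k|^2\mathbf 1_{|v_k|\le R}]$, which is at most $\Pr(|v_k|\le R)$. By the first property and the circular symmetry of $v_k$, the $k$th term of (22), averaged over $v_k$, is at least
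$$\mathbb E\big[\mathbf 1_{|v_k|\le R}\|\tilde{\mathbf g}-T_k(\mu_k+\sigma v_k)\tilde{\mathbf x}\|^2\big]\ge p_R\Big[(\xi-|\mu_k|\zeta)_+^2+\frac{\sigma^2\zeta^2}2\Big]\ge p_R\,\kappa_k\,\xi^2 .$$
The last inequality follows by minimizing over $\zeta$.

Let $\Sigma_k^g$ be the $\mathbf g$-block of $\Sigma_k$. Then
$$\xi^2\ge d+\log\det\operatorname{Cov}(\tilde{\mathbf g})\ge d+\log\det\Sigma_k^g-2I(\mathbf x_k;O_k).$$
The original $\mathbf g_k$ is standard Gaussian, so the maximum entropy bound gives $\frac1K\sum_k\mathbb E\log\det\Sigma_k^g\ge-2\bar I$, with each term nonpositive. Property 1 of Lemma 3, together with (21) and (22), now yields
$$\mathbb E\|\mathbf s-\hat{\mathbf s}\|^2\ge p_R\,d\sum_k\kappa_k-\frac{cKd}\theta .$$

The sum runs over the devices with $|\hat h_k|\le R$. Averaging over $(\hat{\mathbf h},\omega)$ and using $\Pr(\mathcal E)\to1$, we obtain
$$\liminf_{K\to\infty}D^*\ge p_R\,\mathbb E\big[\kappa_1\mathbf 1_{|\hat h_1|\le R}\big].$$
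As $R\to\infty$, the right side tends to $\kappa(\rho)$. ∎
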